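\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{mainthm}{Theorem 1}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\IM}{\mathrm{IM}}
\newcommand{\eqd}{\overset{d}{=}}

\title{Test Set Sizing Via Chi-Square Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, elementary proof of Dubbs's theorem on dividing $m$ Gaussian data points of dimension $n$ into training and test sets for a linear regression. The theorem says that the training size which brings the test error closest to the noise variance, in mean square, is determined by a quartic equation and grows like $(n^2+2n)^{1/3}m^{2/3}$. The original proof uses the Jacobi Ensemble, the integrals of Selberg and Aomoto, and a further integral of the same type. The proof here conditions on the training set, after which only moments of chi-square variables are needed. A single decreasing function then gives the existence, uniqueness, and growth rate of the optimum. The four-term expansion of the optimum, first found by computer algebra, is derived by hand, and the rule for rounding it to an integer is made precise.
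\end{abstract}

\section{Introduction}

Suppose that a linear regression is fitted on $p$ of $m$ data points and tested on the rest. If $p$ is small the fit is poor, and the test error overstates the noise in the data. If $p$ is near $m$ the test error is an average of few terms, and it fluctuates. Dubbs \cite{Dubbs2021} balances the two effects by minimizing the \emph{integrity metric}, the mean squared difference between the test error and the noise variance. For Gaussian data of dimension $n$ he finds that the best $p$ is governed by a quartic whose coefficients involve only $m$ and $n$. This paper proves that result from first principles.

Several authors have worked on nearby questions. Larsen and Goutte \cite{Larsen1999} obtain the rate $m^{2/3}$ in a simpler model. Joseph \cite{Joseph2022} writes the mean and variance of the test error in terms of traces and optimizes a different criterion. Dubbs \cite{Dubbs2025} treats ridge regression asymptotically, using inverse Wishart moments and computer algebra, and Duraisamy \cite{Duraisamy2021} uses inverse Wishart moments to find the variance of the loss at one test point. Closest in method are Breiman and Freedman \cite[Theorem 1.3]{Breiman1983}, who show that the prediction error given the training set is governed by a ratio of two independent chi-square variables; see also Leeb \cite[Proposition 3.1]{Leeb2008}. That law is theirs, and it is reproved below in one paragraph. What this paper contributes is its use for the integrity metric, together with the monotonicity argument that locates the minimum.

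The proof in \cite{Dubbs2021} averages over the noise first, with the training and test covariates both held fixed. This leaves traces of a matrix that involves both blocks of data, and evaluating them takes three negative moments of the Jacobi Ensemble. Here the whole test set, covariates and noise together, is averaged first. Given the training set, the test residuals are i.i.d.\ Gaussians, so the training set matters only through one number, their variance. By rotational symmetry the law of that number can be read off from one regression coefficient. No eigenvalues, traces, or Wishart moments occur. The result is the following.

\begin{theorem}[Dubbs]\label{thm:main}
For least squares on $m$ independent centered Gaussian data points of dimension $n$, with Gaussian noise, the integrity metric is minimized at an integer adjacent to the unique root in $(n+3,m)$ of
\begin{equation}\label{eq:delta}
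\begin{split}
\delta_{m,n}(p)={}&p^4-\bigl(8+n(2+n)\bigr)p^3
 +\bigl(22+n(8+2m(1+n)+n(3+n))\bigr)p^2\\
&-\bigl(24+n(12+m^2(2+n)+2mn(3+n))\bigr)p\\
&+9+n\bigl(m^2(2+n)^2+3(4+n)-2m(5+2n)\bigr).
\end{split}
\end{equation}
The optimum does not depend on the covariance, the true coefficients, or the noise level. For fixed $n$ it is asymptotic to $(n^2+2n)^{1/3}m^{2/3}$.
\end{theorem}

Subsection~\ref{subsec:primary} contains the formal version. ``Adjacent'' means the floor or the ceiling of the root. The informal statement in \cite{Dubbs2021} takes the nearest integer, but this is not always the better of the two, as the example in Subsection~\ref{subsec:computation} shows. Remark~\ref{rem:rounding} proves that it is correct in an asymptotic sense.

\section{Results}

\subsection{Background on Gaussian vectors}

The gamma integral gives $E[(\chi^2_k)^a]=2^a\,\Gamma(k/2+a)/\Gamma(k/2)$ for $a>-k/2$, and the expectation is infinite for $a\le -k/2$. In particular $E[\chi^2_k]=k$ and $E[(\chi^2_k)^2]=k(k+2)$, and for $k>4$,
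\[
E[(\chi^2_k)^{-1}]=\frac1{k-2},\qquad E[(\chi^2_k)^{-2}]=\frac1{(k-2)(k-4)}.
\]

The next lemma is classical \cite{Kshirsagar1961}, and taking squared norms in it gives the law of Breiman and Freedman. The proof combines the partial regression formula of Frisch and Waugh \cite{Frisch1933} with a rotation argument like the one used for Hotelling's $T^2$ \cite[Chapter 5]{Anderson2003}. The symbol $\eqd$ denotes equality in distribution, and norms are Euclidean.

\begin{lemma}\label{lem:law}
Let $p\ge n$, let all entries of $G\in\mathbb R^{p\times n}$ and $e\in\mathbb R^p$ be independent standard Gaussians, and let $u=\arg\min_v\|Gv-e\|$. Then
\[
u\eqd z/\sqrt W,
\]
where $z\sim N(0,I_n)$ and $W\sim\chi^2_{p-n+1}$ are independent.
\end{lemma}

\begin{proof}
Almost surely $G$ has rank $n$. Let $r$ be the component of its first column orthogonal to the other $n-1$ columns. Given those columns, $r$ is a standard Gaussian in a space of dimension $p-n+1$, so $\|r\|^2\eqd W$. Since $r$ lies in the column space of $G$, it is orthogonal to the residual $Gu-e$. Also $r^tG=(\|r\|^2,0,\dots,0)$. Hence
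\[
u_1=r^te/\|r\|^2 .
\]
Given $G$ this is $N(0,\|r\|^{-2})$, so $u_1\eqd z_1/\sqrt W$. If $U$ is a fixed orthogonal matrix, replacing $G$ by $GU^t$ preserves the law of $(G,e)$ and replaces $u$ by $Uu$. Therefore $\theta^tu\eqd u_1\eqd\theta^tz/\sqrt W$ for every unit vector $\theta$, so $u$ and $z/\sqrt W$ have the same characteristic function.
\end{proof}

\subsection{Two simple identities}

From now on write
\[
c=n(n+2),\qquad q=m-p,\qquad P=(p-1)(p-3),\qquad Q=(p-n-1)(p-n-3).
\]
With primes denoting derivatives in $p$, define for real $p\in(n+3,m]$
\[
h(p)=q\left(\frac{Q'}{Q}-\frac{P'}{P}\right)+\frac{cq^2}{2P}\cdot\frac{Q'}{Q}.
\]

\begin{lemma}\label{lem:identities}
On this interval, $\delta_{m,n}(p)=PQ\,(1-h(p))$ and
\begin{equation}\label{eq:h}
h(p)=\sum_{j\in\{1,3\}}\frac{q}{p-n-j}\left(\frac{n}{p-j}+\frac{cq}{2P}\right).
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{eq:h} follows from $Q'/Q=\sum_j(p-n-j)^{-1}$ and $P'/P=\sum_j(p-j)^{-1}$. For the other identity put $t=p-2$ and $s=t-n$. Then $P=t^2-1$, $Q=s^2-1$, and $PQ'-P'Q=2n(st+1)$, so
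\begin{equation}\label{eq:compact}
PQ\,(1-h(p))=PQ-2nq(st+1)-cq^2s .
\end{equation}
This becomes \eqref{eq:delta} on substituting
\begin{align*}
PQ&=p^4-(2n+8)p^3+(n^2+12n+22)p^2-(4n^2+22n+24)p+3n^2+12n+9,\\
q(st+1)&=-p^3+(m+n+4)p^2-(m(n+4)+2n+5)p+m(2n+5),\\
q^2s&=p^3-(2m+n+2)p^2+(m^2+2m(n+2))p-m^2(n+2).\qedhere
\end{align*}
\end{proof}

\subsection{Primary results}\label{subsec:primary}

Here is the main theorem in full. The range $n\le p<m$ consists of the splits for which the least squares fit is unique and the test set is nonempty.

\begin{mainthm}
Let all entries of $X\in\mathbb R^{m\times n}$ and $\epsilon\in\mathbb R^m$ be independent standard Gaussians. Fix $b\in\mathbb R^n$, $\sigma>0$, and a positive definite $n\times n$ matrix $\Sigma$ with Cholesky decomposition $R^tR$, so that the rows of $XR$ have covariance $\Sigma$. Put $y=XRb+\sigma\epsilon$. For integers $n\le p<m$ define
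\[
\hat b=\arg\min_{\beta}\|X_{1:p,:}R\beta-y_{1:p}\|,\qquad
L=\frac{\|X_{p+1:m,:}R\hat b-y_{p+1:m}\|^2}{m-p},
\]
and $\IM(p)=E[(L-\sigma^2)^2]$.
\begin{enumerate}
\item[(i)] If $p\le n+3$ then $\IM(p)=\infty$. Otherwise $\IM(p)=\sigma^4f(p)$, where
\begin{equation}\label{eq:f}
f(p)=\frac cQ+\frac{2P}{qQ}.
\end{equation}
In particular, the minimizers of $\IM$ do not depend on $b$, $\Sigma$, or $\sigma$.
\item[(ii)] Suppose $m\ge n+5$, that is, $\IM$ is finite for some split. Then $\delta_{m,n}$ has exactly one root $p^*$ in $(n+3,m)$. This root minimizes $f$ on that interval, and every minimizer of $\IM$ equals $\lfloor p^*\rfloor$ or $\lceil p^*\rceil$.
\item[(iii)] For fixed $n$ and $m\to\infty$, the root $p^*$ and the minimizers of $\IM$ are asymptotic to $(n^2+2n)^{1/3}m^{2/3}$.
\end{enumerate}
\end{mainthm}

\begin{proof}
(i) The vector $u=R(\hat b-b)/\sigma$ minimizes $\|X_{1:p,:}v-\epsilon_{1:p}\|$ over $v$. By Lemma~\ref{lem:law}, $T=\|u\|^2$ is distributed as a ratio $\chi^2_n/\chi^2_{p-n+1}$ of independent variables.

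Given the training set, the $q$ test residuals $\sigma(X_{i,:}u-\epsilon_i)$, $i>p$, are i.i.d.\ $N(0,\sigma^2(1+T))$. So $L/\sigma^2$ is conditionally distributed as $(1+T)\chi^2_q/q$, with mean $1+T$ and variance $2(1+T)^2/q$. Adding the squared bias to the variance and averaging over the training set,
\[
\frac{\IM(p)}{\sigma^4}=E[T^2]+\frac2q\,E[(1+T)^2].
\]
If $p\le n+3$ then $E[T^2]=\infty$. Otherwise the chi-square moments give
\[
E[T]=\frac n{p-n-1},\qquad E[T^2]=\frac cQ,\qquad
E[(1+T)^2]=\frac{Q+2n(p-n-3)+c}{Q}=\frac PQ,
\]
which proves \eqref{eq:f}.

(ii) Differentiating \eqref{eq:f},
\[
f'(p)=-\frac{cQ'}{Q^2}+\frac{2P}{qQ}\left(\frac1q+\frac{P'}P-\frac{Q'}Q\right)
=\frac{2P}{q^2Q}\,(1-h(p)).
\]
Each factor in \eqref{eq:h} is positive and strictly decreasing on $(n+3,m)$. Moreover $h(p)\to\infty$ as $p\downarrow n+3$, and $h(m)=0$. So $h=1$ at exactly one point $p^*$, which by Lemma~\ref{lem:identities} is the only root of $\delta_{m,n}$ in the interval. The function $f$ strictly decreases to the left of $p^*$ and strictly increases to the right, so an integer minimizer must be $\lfloor p^*\rfloor$ or $\lceil p^*\rceil$.

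(iii) For each fixed $\lambda>0$, equation \eqref{eq:h} gives $h(\lambda m^{2/3})\to c/\lambda^3$ as $m\to\infty$. Since $h$ is decreasing and $h(p^*)=1$, eventually $p^*>\lambda m^{2/3}$ if $\lambda<c^{1/3}$, and eventually $p^*<\lambda m^{2/3}$ if $\lambda>c^{1/3}$. Thus $p^*/m^{2/3}\to c^{1/3}$, and by (ii) the same holds for the integer minimizers.
\end{proof}

The main theorem is now proved. The compact form \eqref{eq:compact} of the quartic also yields the expansion that \cite{Dubbs2021} obtains with Mathematica, along with a bound on the remainder.

\begin{corollary}\label{cor:expansion}
For fixed $n$ and $m\to\infty$,
\begin{multline*}
p^*=c^{1/3}m^{2/3}-\frac{2n(n+1)}{3c^{1/3}}\,m^{1/3}+\frac{n^2+n+6}{3}\\
-\frac{2n^2(5n^4+24n^3+87n^2+230n+216)}{81c^{5/3}}\,m^{-1/3}+O(m^{-2/3}).
\end{multline*}
\end{corollary}

\begin{proof}
At $p=p^*$ the expression \eqref{eq:compact} vanishes, and $s$ and $t$ have exact order $m^{2/3}$. Dividing by $s$ gives $t^2s-2nqt-cq^2=O(m^{2/3})$. With $s=t-n$, $q=m-2-t$, and $k=n(n+1)$, this reads
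\[
t^3-kt^2+2kmt+4cm-cm^2=O(m^{2/3}).
\]
Put $t=(cm^2)^{1/3}w$ and $x=(c^2m)^{-1/3}$, and divide by $cm^2$:
\[
\Phi_x(w):=w^3-kcx^2w^2+2kxw+4c^2x^3-1=O(x^4).
\]
The polynomial $\tilde w=1+a_1x+a_2x^2+a_3x^3$ also satisfies $\Phi_x(\tilde w)=O(x^4)$ provided that
\begin{gather*}
3a_1+2k=0,\qquad 3a_2+3a_1^2+2ka_1-kc=0,\\
3a_3+6a_1a_2+a_1^3+2ka_2-2kca_1+4c^2=0.
\end{gather*}
The solution is $a_1=-2k/3$, $a_2=kc/3$, and $a_3=-2(54c^2+9k^2c-4k^3)/81$, where
\[
54c^2+9k^2c-4k^3=n^2(5n^4+24n^3+87n^2+230n+216).
\]
Both $w$ and $\tilde w$ tend to $1$, so between them the derivative of $\Phi_x$ tends uniformly to $3$. The mean value theorem gives $w=\tilde w+O(x^4)$. Now substitute into $p^*=2+(cm^2)^{1/3}w$.
\end{proof}

\begin{remark}\label{rem:rounding}
For fixed $n$ and $m\to\infty$, every minimizer of $\IM$ lies within $\frac12+o(1)$ of $p^*$. Indeed, uniformly for $|p-p^*|\le1$, the second derivative of $c/Q$ is $(6c+o(1))(p^*)^{-4}$, which has order $m^{-8/3}$. The second derivative of $2P/(qQ)$ is only $O(q^{-3}+q^{-2}p^{-2}+q^{-1}p^{-3})=O(m^{-3})$. By Taylor's theorem,
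\[
f(p)-f(p^*)=(3c+o(1))(p^*)^{-4}(p-p^*)^2
\]
on this range. Comparing a minimizer with an integer nearest to $p^*$ proves the claim.
\end{remark}

\subsection{Computational evidence on rounding}\label{subsec:computation}

An exact calculation shows that ``floor or ceiling'' in part (ii) cannot be strengthened to ``nearest integer.'' Take $m=38$ and $n=30$. Then \eqref{eq:compact} gives
\[
\delta_{38,30}(36)=-14475,\qquad \delta_{38,30}(36.5)=-889.4375,\qquad \delta_{38,30}(37)=14016 .
\]
So $36.5<p^*<37$. Of the two neighbors of $p^*$, the integer $37$ is the nearer one, and it also has the smaller value of $|\delta_{38,30}|$. However, \eqref{eq:f} gives
\[
f(36)=\frac{960}{15}+\frac{2\cdot1155}{2\cdot15}=141,\qquad
f(37)=\frac{960}{24}+\frac{2\cdot1224}{24}=142,
\]
so the optimal training size is $36$. In general the exact optimum is found by comparing the values of \eqref{eq:f} at those of $\lfloor p^*\rfloor$ and $\lceil p^*\rceil$ that lie in $(n+3,m)$.

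\section{Discussion}

The two terms of \eqref{eq:f} explain the exponent $2/3$. The first is the mean squared conditional bias of the test error, about $n(n+2)/p^2$. The second is its mean conditional variance, about $2/(m-p)$. When $n\ll p\ll m$, one more training point lowers the first by about $2n(n+2)/p^3$ and raises the second by about $2/m^2$. These balance at $p^3=n(n+2)m^2$.

The argument also settles two technical points in the original proof. It covers test sets with fewer than $n$ points, for which the Jacobi density does not exist. And the monotonicity of $h$ replaces the appeal in \cite{Dubbs2021} to convexity of a product of convex functions, a property that fails in general, as $x(1-x)$ on $(0,1)$ shows.

Finally, the proof of part (i) identifies the whole distribution of the test error:
\[
L\eqd\sigma^2\left(1+\frac{\chi^2_n}{\chi^2_{p-n+1}}\right)\frac{\chi^2_{m-p}}{m-p},
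\]
with the three chi-square variables independent. Any other criterion based on the law of $L/\sigma^2$ therefore also leads to a split that depends only on $m$ and $n$.

\end{document}
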